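# Bias and the Price of Microdata in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private statistics are often published as microdata, that is, as synthetic records with non-negative weights. When accuracy is measured by the largest error over all queries, this format costs at most a factor of two. When each query has its own accuracy requirement, a logarithmic cost is known for one family of queries, and the general cost has been open. This paper determines it for every linear workload, up to factors that are polylogarithmic in the number $d$ of record types and independent of the number of queries. For microdata, being accurate on each fixed query is as hard as being accurate on all queries simultaneously, and the loss takes the form of bias. The price in mean squared error can be of order $d$. For subgroup counts and graph cuts, the paper determines the optimal error up to constant factors.

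## 1 Introduction

Analysts and learning algorithms usually expect a table of records as input. For this reason, organizations that protect their data with differential privacy often publish synthetic records, or *microdata*, instead of noisy statistics. The essential restriction of this format is that no record can have negative weight.

For the usual aggregate measures of error, the restriction is almost free. Noisy answers can be replaced by the data set that fits them best, and the largest error at most doubles. However, a user is typically interested in one query, such as the population of one district. The guarantee that matters to this user is the mean squared error of that query.

Abowd et al. [1] showed that microdata is not free under this measure. They considered $d$ disjoint counts and their sum. Unrestricted mechanisms answer each of these queries with mean squared error $O(1/\epsilon^2)$. Microdata must lose a factor of order $\log^2 d$ on some count if it keeps this accuracy on the sum. They called this an *uncertainty principle*. Their analysis leaves open which trade-offs microdata forces on other workloads, and how large the loss can be.

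The main contribution of this paper is to answer both questions for all linear workloads. Two quantities are associated with a workload $W$. The first, $\gamma(W)$, is the smallest per-query error of a Gaussian mechanism. The second, $\lambda(W)$, is the smallest simultaneous error of a Gaussian mechanism. Up to factors polylogarithmic in $d$, the optimal worst-case root mean squared errors are as follows.

| | Each fixed query | All queries at once |
|---|---|---|
| Unrestricted answers | $\gamma(W)/\epsilon$ | $\lambda(W)/\epsilon$ |
| Microdata | $\boldsymbol{\lambda(W)/\epsilon}$ | $\lambda(W)/\epsilon$ |

The new entry is the one in bold. It follows from a lower bound on the bias of every microdata mechanism. Since queries can be rescaled, it also describes which combinations of per-query accuracies are attainable. The paper then analyzes two cases without any logarithmic gap. Counts of groups of at most $s$ cells have error $\Theta(s\log(ed/s)/\epsilon)$ with microdata and $O(\sqrt s/\epsilon)$ without. Cuts in a graph on $N$ vertices have error $\Theta(N^{3/2}/\epsilon)$ with microdata and $O(N/\epsilon)$ without.

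## 2 Related Work

The closest work is the uncertainty principle of [1]. A related logarithmic lower bound for sparse histograms appears in [2]. Fitting synthetic data to noisy answers goes back to [4, 8], and computational obstacles to synthetic data are studied in [22]. The obstacle studied here is statistical. Raskhodnikova et al. [20] prove lower bounds for releasing a single private sample that is accurate in total variation. The proofs below also examine a single released record, under an arbitrary norm.

Without the microdata requirement, optimal errors have been characterized through convex geometry, discrepancy, and factorization [11, 13, 15, 17, 18]. In particular, the role of $\gamma$ is known from [11, 18]. The quantity $\lambda$ is a centered version of the factorization constant used by Dadush et al. [7] to approximate vector balancing in arbitrary norms. Lemma 5 follows their combination of duality and Pisier's inequality. These earlier lower bounds apply to all mechanisms, so they cannot separate microdata from unrestricted answers.

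The correlation statistic of Section 5.2 comes from fingerprinting arguments [6, 10]. It is controlled through the mutual information of individual records, as in the generalization bounds of [5].

## 3 Preliminaries: Differential Privacy

A data set is a histogram $x\in\mathbb N^d$ over $d\ge2$ record types, called *cells*. Its size $n=\sum_i x_i$ is public. Two data sets are *neighbors* if one is obtained from the other by moving one record. Section 5.3 discusses other conventions.

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if, for all neighbors $x,x'$ and all events $O$,
$$\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta .$$

**Theorem 1 (Standard properties; see [9]).** Post-processing preserves $(\epsilon,\delta)$-privacy. For data sets that differ in $\kappa$ records, an $(\epsilon,\delta)$-private mechanism satisfies the inequality above with parameters $\kappa\epsilon$ and $\delta(e^{\kappa\epsilon}-1)/\epsilon$. Adding independent Laplace noise of scale $2/\epsilon$ to each cell is $(\epsilon,0)$-private.

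Throughout, $0<\epsilon\le1$, $L=\ln(2d)$, and $g$ is a standard Gaussian vector. The notation $\lesssim$ hides absolute constants. The analysis uses four known facts.

**Fact 1 (Gaussian comparison).** If $G_1,G_2$ are centered Gaussian vectors with $\operatorname{Cov}G_1\preceq\operatorname{Cov}G_2$, then $\mathbb E\,\phi(G_1)\le\mathbb E\,\phi(G_2)$ for every convex $\phi$.

**Fact 2 (Pisier [19, Ch. 2]).** Let $v=v(g)$ take values in a normed space of dimension at most $d$, and let $v_j=\mathbb E[g_jv]$. Then
$$\mathbb E\Big\|\sum_j g_jv_j\Big\|\lesssim L\,(\mathbb E\|v\|^2)^{1/2}.$$

**Fact 3 (Kiefer and Wolfowitz [14]).** If $\varphi_1,\dots,\varphi_d$ affinely span $\mathbb R^s$, there is a distribution on these points whose mean $\bar\varphi$ and covariance $\Gamma$ satisfy $(\varphi_i-\bar\varphi)^\top\Gamma^{-1}(\varphi_i-\bar\varphi)\le s$ for all $i$.

**Fact 4 (Matrix Chernoff [21, Thm. 5.1.1]).** If $Z_t$ are independent positive semidefinite $s\times s$ matrices with $\|Z_t\|_{\rm op}\le h$, then
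$$\mathbb E\Big\|\sum_tZ_t\Big\|_{\rm op}\le2\Big\|\sum_t\mathbb EZ_t\Big\|_{\rm op}+h\ln s.$$

## 4 Settings and Goal

A *workload* is a matrix $W\in\mathbb R^{k\times d}$ with columns $w_1,\dots,w_d$. Its rows are the queries, and the true answers are $Wx$. The number $k$ of queries may be exponential in $d$.

An *unrestricted mechanism* outputs any vector $y\in\mathbb R^k$ of answers. A *microdata mechanism* outputs a point $\mathcal M(x)$ of
$$\mathcal K_n=\Big\{z\in\mathbb R^d:\ z\ge0,\ \textstyle\sum_iz_i=n\Big\},$$
and its answers are $y=W\mathcal M(x)$. As in [1], fractional weights are allowed. The bias of a microdata mechanism is
$$\operatorname{Bias}(x)=\mathbb E\,\mathcal M(x)-x.$$

The paper compares three optimal errors. The first two are
$$\mathrm{opt}_{\rm each}=\inf\,\sup_x\,\max_q\big(\mathbb E\,(y-Wx)_q^2\big)^{1/2},\qquad \mathrm{opt}_{\rm all}=\inf\,\sup_x\big(\mathbb E\max_q\,(y-Wx)_q^2\big)^{1/2},$$
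where the infima range over unrestricted $(\epsilon,\delta)$-private mechanisms and the suprema over data sets of all sizes. The third, $\mathrm{opt}_+$, is defined like $\mathrm{opt}_{\rm each}$, with the infimum restricted to microdata mechanisms. The goal is to determine $\mathrm{opt}_+$. By Jensen's inequality, the per-query error of a microdata mechanism on $x$ is at least $\|W\operatorname{Bias}(x)\|_\infty$.

### Factorization Programs

A *factorization* of $W$ consists of a vector $c$, a matrix $R$, and a matrix $A$ with columns $a_i$, such that
$$w_i=c+Ra_i,\qquad\|a_i\|_2\le1\qquad\text{for all }i.$$
It corresponds to measuring $Ax$ with spherical noise and reconstructing the answers with $R$. The two quantities of the introduction are the following infima over factorizations:
$$\gamma(W)=\inf\,\max_q\big(\mathbb E\,(Rg)_q^2\big)^{1/2},\tag{$P_\gamma$}$$
$$\lambda(W)=\inf\,\big(\mathbb E\|Rg\|_\infty^2\big)^{1/2}.\tag{$P_\lambda$}$$
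One may restrict $R$ to the span of the $a_i$, so $\gamma\le\lambda\le\sqrt d\,\gamma$. When $\|\cdot\|_\infty$ is replaced by another norm, the value of $(P_\lambda)$ is written $\lambda_{\|\cdot\|}(W)$. The submatrix with columns in $T\subseteq[d]$ is written $W_T$.

## 5 Analysis of Bias in Microdata

### 5.1 Attainable Errors

This section proves the upper bounds. The first lemma is the usual conversion of answers into microdata [4, 8].

**Lemma 1.** Fix a norm, and let $\hat z$ minimize $\|Wz-y\|$ over $\mathcal K_n$. Then $\|W\hat z-Wx\|\le2\|y-Wx\|$.

*Proof.* Since $x\in\mathcal K_n$, it holds that $\|W\hat z-y\|\le\|Wx-y\|$. The triangle inequality gives the result. ∎

The next lemma makes Gaussian noise private with $\delta=0$ by adding rare jumps. Let $\sigma=4\sqrt L/\epsilon$ and $\eta=8L/\epsilon$. Let $\xi\in\mathbb Z^d$ be independent of $g$ and have independent entries, with $\Pr[\xi_i=j]\propto e^{-2L|j|}$.

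**Lemma 2.** Suppose that $\|a_i\|_2\le1$ for all $i$, and let $\psi$ be the log-density of $\zeta=\eta A\xi+\sigma g$. Then $|\psi(y+a_i)-\psi(y)|\le\epsilon/2$ for all $y$ and $i$. Moreover, $\eta^2\,\mathbb E\|\xi\|_1^2\le6\sigma^2$.

*Proof.* The density is a mixture over $\xi$. Shifting $\xi_i$ by one changes each mixture weight by a factor of at most $e^{2L}$, so $\psi(y\pm\eta a_i)\le\psi(y)+2L$.

The function $\psi(y)+\|y\|_2^2/(2\sigma^2)$ is the logarithm of a positive combination of exponentials of linear functions. It is therefore convex, and
$$\psi(y\pm\eta a_i)\ge\psi(y)\pm\eta\langle\nabla\psi(y),a_i\rangle-\frac{\eta^2}{2\sigma^2}.$$
Together, the two inequalities give $|\langle\nabla\psi(y),a_i\rangle|\le2L/\eta+\eta/(2\sigma^2)=\epsilon/2$. Integrating along $a_i$ proves the first claim.

With $p=1/(4d^2)$, one has $\mathbb E|\xi_i|\le\mathbb E\xi_i^2=2p/(1-p)^2\le d^{-2}$. Hence $\mathbb E\|\xi\|_1^2\le2/d$. Finally, $2\eta^2/d=8\sigma^2L/d\le6\sigma^2$. ∎

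**Theorem 2.** For every $\delta\ge0$,
$$\mathrm{opt}_{\rm each}\lesssim\frac{\gamma(W)\sqrt L}{\epsilon},\qquad \mathrm{opt}_+\le2\,\mathrm{opt}_{\rm all}\lesssim\frac{\lambda(W)\sqrt L}{\epsilon}.$$
The first bound is attained by releasing a signed histogram with the correct total.

*Proof.* Fix a factorization and compute $Ax+\zeta$. Moving a record changes $Ax$ by some $a_i-a_j$, so this step is $(\epsilon,0)$-private by Lemma 2.

Project the result orthogonally onto the affine set $\{Az:\sum_iz_i=n\}$, and release a signed histogram $z$ of total $n$ with that image. If $P$ is the orthogonal projector onto the direction space of this set, then
$$W(z-x)=RA(z-x)=\eta RPA\xi+\sigma RPg .$$
Let $\gamma_R\le\lambda_R$ be the objective values of the factorization in $(P_\gamma)$ and $(P_\lambda)$. Note that $\gamma_R$ is the largest Euclidean norm of a row of $R$. Every entry of the first term is thus at most $\gamma_R\eta\|\xi\|_1$ in absolute value, and this bound has root mean square $O(\gamma_R\sigma)$. By Fact 1, the second term has per-query error at most $\sigma\gamma_R$ and simultaneous error at most $\sigma\lambda_R$.

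Optimizing the factorization bounds $\mathrm{opt}_{\rm each}$ and $\mathrm{opt}_{\rm all}$. Lemma 1 gives $\mathrm{opt}_+\le2\,\mathrm{opt}_{\rm all}$. ∎

The rate $\gamma(W)$ is therefore compatible with all linear consistency requirements. It remains to understand the effect of non-negativity.

### 5.2 Bias under Non-negativity

This section bounds the bias of an arbitrary $(\epsilon,\delta)$-private microdata mechanism $\mathcal M$ from below. It is not enough to show that occupied cells lose weight, because the mechanism could compensate by using other cells with suitable query values. The proof rules out all such substitutions through an entropy bound.

Non-negativity makes it possible to draw a record from the output.

**Definition 2 (Record sampler).** Fix an integer $\kappa\ge1$. Given a list $X=(X_1,\dots,X_m)$ of cells, let $x(X)$ contain $\kappa$ copies of each entry. The record sampler draws a cell $U$ from the distribution $\mathcal M(x(X))/(\kappa m)$.

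By construction,
$$\mathbb E\big[\mathcal M(x(X))_u\mid X\big]=\kappa m\Pr[U=u\mid X].\tag{1}$$
By Theorem 1, the map $X\mapsto U$ is $\big(\kappa\epsilon,\ \delta(e^{\kappa\epsilon}-1)/\epsilon\big)$-private with respect to changing one entry. The next lemma shows that one private record has little correlation with the input.

**Lemma 3.** Let $b_1,\dots,b_d\in\mathbb R^s$ have mean $0$ and covariance $I$ under a distribution $\pi$ on $[d]$, and suppose that $\|b_i\|_2^2\le8s$ for every $i\in[d]$. Let $X_1,\dots,X_m$ be independent draws from $\pi$. If $U\in[d]$ is the output of a $(1,\delta')$-private mechanism on $X$, then
$$\mathbb E\sum_{t=1}^m\langle b_{X_t},b_U\rangle\le\sqrt{87\,sm\ln d}+16\,sm\,\delta'.$$

*Proof.* Fix $t$. Let $P$ be the law of $(X_t,U)$, let $Q$ be the product of its marginals, and let $\rho=dP/dQ$. Let $U'$ be the output when $X_t$ is replaced by an independent copy. Then $(X_t,U')$ has law $Q$, so privacy gives $P(E)\le eQ(E)+\delta'$ for every event $E$.

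Take $E=\{\rho>2e\}$. Then $Q(E)\le P(E)/(2e)$, and hence $P(E)\le2\delta'$.

The function $h(i,u)=\langle b_i,b_u\rangle$ satisfies
$$\mathbb E_Qh=0,\qquad\mathbb E_Qh^2=\mathbb E\|b_U\|_2^2\le8s,\qquad|h|\le8s.$$
The second derivative of $\rho\ln\rho$ is at least $1/(2e)$ on $(0,2e]$. Thus $(\rho-1)^2\le4e(\rho\ln\rho-\rho+1)$ outside $E$. The expression in parentheses is non-negative everywhere, and its $Q$-expectation is the mutual information $I(X_t;U)$. Applying Cauchy–Schwarz outside $E$ yields
$$\mathbb E_Ph=\mathbb E_Q[(\rho-1)h]\le\sqrt{32e\,s\,I(X_t;U)}+16s\delta'.$$
The $X_t$ are independent, so $\sum_tI(X_t;U)\le I(X;U)\le\ln d$. Summing over $t$, applying Cauchy–Schwarz again, and using $32e\le87$ proves the claim. ∎

For the rest of this section, fix any norm $\|\cdot\|$ on $\mathbb R^k$. Let $Y$ be the span of the columns of $W$, and let $Y^*$ be its dual space, with norm $\|\cdot\|_*$. Both spaces have dimension at most $d$.

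**Definition 3 (Witness).** Functionals $f_1,\dots,f_s\in Y^*$ form a *witness of size $s$ and cost $\ell$* if

1. $\mathbb E\|\sum_jg_jf_j\|_*\le\ell$, and
2. the vectors $\varphi_i=(f_1(w_i),\dots,f_s(w_i))$ have covariance $I$ under some distribution $\pi_0$ on $[d]$.

The second condition implies $s<d$. The next lemma turns a witness into a data set with large bias.

**Lemma 4.** Suppose that a witness of size $s$ and cost $\ell$ exists, and that $\delta\le\epsilon/(s+1)$. Then some data set $x$ with at most $s/\epsilon$ records satisfies
$$\|W\operatorname{Bias}(x)\|\gtrsim\frac{s^{3/2}}{\epsilon\,\ell\,L^{3/2}}.$$

*Proof.* Let $\kappa=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. The record sampler is then $(1,\delta')$-private with $\delta'=(e-1)/(s+1)$.

*Case 1: $s\ge1400L$.* Let $\pi_1$ be the distribution given by Fact 3 for $\varphi_1,\dots,\varphi_d$, and let $\Gamma_1$ be its covariance. Let $\pi=(\pi_0+\pi_1)/2$, with mean $\bar\varphi$ and covariance $\Gamma$. Then $\Gamma\succeq(I+\Gamma_1)/2$, which implies
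$$\Gamma^{-1}\preceq2I,\qquad\|\Gamma^{-1/2}(\varphi_i-\varphi_j)\|_2^2\le8s\quad\text{for all }i,j.$$
Since $\bar\varphi$ is a convex combination of the $\varphi_j$, the vectors $b_i=\Gamma^{-1/2}(\varphi_i-\bar\varphi)$ satisfy the hypotheses of Lemma 3.

Draw $m=\lfloor s/(1400L)\rfloor$ cells independently from $\pi$, and define
$$B=\sum_{t=1}^mb_{X_t},\qquad V=\sum_{j=1}^s(\Gamma^{-1/2}B)_j\,f_j\in Y^*.$$
Then $\mathbb E\|B\|_2^2=ms$, and Lemma 3 gives
$$\mathbb E\langle B,b_U\rangle\le s\Big(\sqrt{\tfrac{87}{1400}}+\tfrac{16(e-1)}{1400}\Big)\le\frac s2 .$$
The values $V(w_u)$ and $\langle B,b_u\rangle$ differ by a quantity that does not depend on $u$. The entries of the bias sum to zero, so (1) gives
$$V\big(W\operatorname{Bias}(x(X))\big)=\kappa\Big(m\,\mathbb E[\langle B,b_U\rangle\mid X]-\|B\|_2^2\Big).$$
The right-hand side has expectation at most $-\kappa ms/2$. Therefore
$$\max_X\|W\operatorname{Bias}(x(X))\|\cdot\mathbb E\|V\|_*\ge\frac{\kappa ms}{2}.\tag{2}$$

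It remains to bound $\mathbb E\|V\|_*$. The functional $V$ is a sum of $m$ independent centered terms. By Gaussian symmetrization, its expected norm is at most $\sqrt{2\pi}$ times the expected norm obtained when $B$ is replaced by $\sum_tg_tb_{X_t}$. Let $Z=\sum_tb_{X_t}b_{X_t}^\top$. Given $X$, the vector $\Gamma^{-1/2}\sum_tg_tb_{X_t}$ is Gaussian with covariance at most $2\|Z\|_{\rm op}I$. Facts 1 and 4 then give
$$\mathbb E\|V\|_*\lesssim\ell\,\mathbb E\|Z\|_{\rm op}^{1/2}\le\ell\sqrt{2m+8s\ln s}\lesssim\ell\sqrt{sL}.$$
Substituting in (2) and using $m\ge s/(2800L)$ proves the claim.

*Case 2: $s<1400L$.* Let $D=\max_{i,j}\|w_i-w_j\|$. Under $\pi_0$, two independent copies of $\varphi$ have mean squared distance $2s$. Hence some pair has $\|\varphi_i-\varphi_j\|_2^2\ge2s$. For this pair,
$$\sqrt s\le\mathbb E|\langle g,\varphi_i-\varphi_j\rangle|\le\ell D.$$
Now let $i,j$ attain $D$, and choose $f\in Y^*$ of norm one with $f(w_i-w_j)=D$. The function $h(u)=f(w_u-w_j)/D$ satisfies $h(i)=1$ and $h(j)=0$. It takes values in $[0,1]$, because both $h(u)$ and $1-h(u)=f(w_i-w_u)/D$ are at most one.

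Use the sampler with $m=1$. Suppose that $\|W\operatorname{Bias}\|\le\beta\kappa D$ for both inputs $i$ and $j$. By (1) and privacy,
$$1-\beta\le\mathbb E[h(U)\mid X_1=i]\le e\,\mathbb E[h(U)\mid X_1=j]+\delta'\le e\beta+0.86 .$$
Thus $\beta>1/30$. One of the two data sets therefore has bias of norm at least
$$\frac{\kappa D}{30}\gtrsim\frac{\sqrt s}{\epsilon\ell}\gtrsim\frac{s^{3/2}}{\epsilon\ell L}.\qquad∎$$

The last ingredient extracts a witness from the optimality conditions of $(P_\lambda)$.

**Lemma 5.** If $\lambda_{\|\cdot\|}(W_T)>0$, there is a witness of size $s\le|T|-1$ and cost $\ell$ such that
$$\frac{s^{3/2}}{\ell}\gtrsim\frac{\lambda_{\|\cdot\|}(W_T)}{L^{5/2}}.$$

*Proof.* Let $r$ be the dimension of the affine hull of $\{w_i:i\in T\}$, so that $1\le r\le|T|-1$. Consider the factorizations of $W_T$ in which $c$ lies in this hull and $R$ maps $\mathbb R^r$ into its direction space. Any such $R$ is a bijection onto that space.

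A bound on $\mathbb E\|Rg\|^2$ bounds $R$, and hence $c$. By compactness, $(\mathbb E\|Rg\|^2)^{1/2}$ attains a minimum $\mu\ge\lambda_{\|\cdot\|}(W_T)$ over these factorizations. Fix a minimizer. By scaling, the set $T_1=\{i\in T:\|a_i\|_2=1\}$ is not empty.

Choose measurably a functional $u(g)\in Y^*$ of norm one with $u(g)(Rg)=\|Rg\|$. Let $v=\|Rg\|\,u(g)/\mu$, so that $\mathbb E\|v\|_*^2=1$. Define $v_j=\mathbb E[g_jv]$, and let $\Pi$ be the matrix with entries $\Pi_{lj}=v_j(R\mathbf e_l)/\mu$, where $\mathbf e_l$ is the $l$-th basis vector.

For a matrix $H$, a vector $h$, and small $t>0$, consider
$$c+tRh,\qquad R(I+tH),\qquad a_i(t)=(I+tH)^{-1}(a_i-th).$$
These still represent the columns $w_i$, and they form a factorization after rescaling. By minimality,
$$\mathbb E\|R(I+tH)g\|^2\cdot\max_{i\in T}\|a_i(t)\|_2^2\ge\mu^2,$$
with equality at $t=0$.

The convex function $y\mapsto\|Ry\|$ is differentiable almost everywhere, with derivative $u(y)\circ R$. By dominated convergence, the first factor has derivative $2\mu^2\langle H,\Pi\rangle$ at zero. The second factor has right derivative $-2\min_{i\in T_1}(a_i^\top Ha_i+\langle h,a_i\rangle)$. Hence
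$$\langle H,\Pi\rangle\ge\min_{i\in T_1}\big(\langle H,a_ia_i^\top\rangle+\langle h,a_i\rangle\big)\qquad\text{for all }H,h.$$
By the separation theorem, $(\Pi,0)$ lies in the convex hull of the points $(a_ia_i^\top,a_i)$, $i\in T_1$. In other words, the $a_i$ have mean zero and covariance $\Pi$ under some distribution $\pi_0$ on $T_1$. In particular, $\operatorname{tr}\Pi=1$.

Rotate $\mathbb R^r$ so that $\Pi$ is diagonal, with entries $\tau_1\ge\dots\ge\tau_r\ge0$. Then $v_j(Ry)=\mu\tau_jy_j$. Choose $s$ to maximize $s\tau_s$. Since
$$1=\sum_{j\le r}\tau_j\le s\tau_s\sum_{j\le r}\frac1j,$$
it follows that $s\tau_s\ge1/(2L)$.

For $j\le s$, let $f_j=v_j/(\mu\tau_j^{3/2})$. For $i\in T$ one has $f_j(w_i-c)=(a_i)_j/\sqrt{\tau_j}$, so the vectors $\varphi_i$ have covariance $I$ under $\pi_0$. By Facts 1 and 2,
$$\ell:=\mathbb E\Big\|\sum_{j\le s}g_jf_j\Big\|_*\le\frac1{\mu\tau_s^{3/2}}\,\mathbb E\Big\|\sum_{j\le r}g_jv_j\Big\|_*\lesssim\frac L{\mu\tau_s^{3/2}}.$$
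Therefore $s^{3/2}/\ell\gtrsim\mu(s\tau_s)^{3/2}/L\gtrsim\mu/L^{5/2}$. ∎

The following theorem is the central lower bound of the paper.

**Theorem 3.** Fix a workload $W$, a norm on $\mathbb R^k$, and a non-empty set $T\subseteq[d]$. Let $\delta\le\epsilon/|T|$. For every $(\epsilon,\delta)$-private microdata mechanism, some data set $x$ with at most $|T|/\epsilon$ records satisfies
$$\|W\operatorname{Bias}(x)\|\gtrsim\frac{\lambda_{\|\cdot\|}(W_T)}{\epsilon L^4}.$$

*Proof.* The claim is trivial if the right-hand side is zero. Otherwise, apply Lemma 4 to the witness of Lemma 5, noting that $s+1\le|T|$. ∎

The proof uses privacy only through the record sampler. The same bias is therefore present in a generative model that protects just one generated record.

### 5.3 The Price of Microdata

The results above combine into the characterization announced in the introduction.

**Theorem 4.** For every workload $W$ and every $0\le\delta\le\epsilon/d$,
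$$\frac{\lambda(W)}{\epsilon L^4}\lesssim\mathrm{opt}_+\le2\,\mathrm{opt}_{\rm all}\lesssim\frac{\lambda(W)\sqrt L}\epsilon,$$
$$\frac{\gamma(W)}{\epsilon L^4}\lesssim\mathrm{opt}_{\rm each}\lesssim\frac{\gamma(W)\sqrt L}\epsilon .$$
The lower bounds already hold for data sets with at most $d/\epsilon$ records.

*Proof.* The upper bounds are Theorem 2. The lower bound on $\mathrm{opt}_+$ is Theorem 3 with $T=[d]$ and the norm $\|\cdot\|_\infty$.

For the remaining bound, note that the matrices $G=RR^\top$ arising from factorizations are exactly those for which some $c$ satisfies $(w_i-c)(w_i-c)^\top\preceq G$ for all $i$. They form a convex set. By the minimax theorem,
$$\gamma(W)^2=\inf_G\max_qG_{qq}=\max_\nu\inf_G\sum_q\nu_qG_{qq},$$
where $\nu$ ranges over distributions on the queries. Let $\nu$ be the average of a maximizer and the uniform distribution. Then $\|y\|_\nu=(\sum_q\nu_qy_q^2)^{1/2}$ is a norm, and $\lambda_{\|\cdot\|_\nu}(W)\ge\gamma(W)/\sqrt2$.

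A mechanism with per-query error $\alpha$ satisfies $\mathbb E\|y-Wx\|_\nu\le\alpha$. By Lemma 1, it yields a microdata mechanism with $\|W\operatorname{Bias}(x)\|_\nu\le2\alpha$. Theorem 3, applied to this norm, completes the proof. ∎

The price of microdata, $\mathrm{opt}_+/\mathrm{opt}_{\rm each}$, is thus $\lambda(W)/\gamma(W)$ up to factors of $O(L^{9/2})$. The theorem also describes the trade-offs between queries.

**Corollary 1.** Let $\delta\le\epsilon/d$. Let $\alpha_1,\dots,\alpha_k>0$ be targets for the root mean squared errors of the queries, and let $\Lambda=\lambda(\operatorname{diag}(\alpha)^{-1}W)$. There is an absolute constant $C$ such that the following statements hold.

1. If $\Lambda\le\epsilon/(C\sqrt L)$, an $(\epsilon,0)$-private microdata mechanism meets all targets on all data sets.
2. If $\Lambda>C\epsilon L^4$, no $(\epsilon,\delta)$-private microdata mechanism does.

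*Proof.* Apply Theorem 4 to the workload $\operatorname{diag}(\alpha)^{-1}W$. ∎

For counting queries, the lower bound carries over to two other common conventions. The first is the convention of [1].

**Corollary 2.** Let $W$ have entries in $\{0,1\}$, let $\epsilon\le1/2$, and let $\delta\le\epsilon/(2d)$. Microdata has worst-case per-query error $\gtrsim\lambda(W)/(\epsilon L^4)$ in each of the following settings.

1. Neighbors differ by adding or removing a record, the output is any non-negative vector, and $W$ contains the total count.
2. The size is fixed at any $n\ge d/\epsilon$, and $W$ contains the count of some single cell.

*Proof.* In the first setting, the mechanism is $(2\epsilon,3\delta)$-private with respect to moving a record. Rescale its output to the true total, choosing any point of $\mathcal K_n$ if the output is zero. The output moves in $\ell_1$ by the absolute error of the total count, so the per-query error at most doubles. Theorem 4 applies with parameters $(2\epsilon,3\delta)$.

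In the second setting, pad a smaller data set to size $n$ with records in the distinguished cell. Run the mechanism and subtract the padding. Only that cell can become negative, and its negative part is at most its absolute error. Setting this part to zero and rescaling moves the output in $\ell_1$ by at most twice that error. The per-query error at most triples, and Theorem 4 applies. ∎

## 6 Analysis of Subgroups and Cuts

This section studies two workloads for which the logarithmic gap can be removed. Both results rest on one lemma, which uses the familiar fact that a private mechanism cannot guess a random input record.

**Lemma 6.** Let $F\subseteq[d]$, let $m$ be an integer with $1\le m\le|F|/12$, and let $\delta\le\epsilon/|F|$. For every $(\epsilon,\delta)$-private microdata mechanism, some data set $x$ has support $S\subseteq F$ with $|S|\le m$ and
$$\sum_{i\in S}\operatorname{Bias}(x)_i\le-\frac m{4\epsilon}\ln\frac{|F|}{4m}.$$

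*Proof.* Use the record sampler with $\kappa=\lfloor\epsilon^{-1}\ln(|F|/(4m))\rfloor\ge1$ and with $X_1,\dots,X_m$ independent and uniform on $F$. Replacing $X_t$ by an independent copy shows that
$$\Pr[U=X_t]\le\frac{e^{\kappa\epsilon}}{|F|}+\frac{\delta e^{\kappa\epsilon}}\epsilon\le\frac1{2m}.$$
Thus $U$ lies in the support of $x(X)$ with probability at most $1/2$. By (1), for some value of $X$, the expected weight released on the support is at most $\kappa m/2$. The true weight is $\kappa m$. The claim follows because $\lfloor a\rfloor\ge a/2$ for $a\ge1$. ∎

**Theorem 5.** Let $d\ge12$, $1\le s\le d$, and $\delta\le\epsilon/d$. For the workload that counts every set of at most $s$ cells,
$$\mathrm{opt}_+=\Theta\Big(\frac s\epsilon\ln\frac{ed}s\Big),\qquad\mathrm{opt}_{\rm each}\le\frac{\sqrt{8s}}\epsilon .$$

*Proof.* The lower bound follows from Lemma 6 with $F=[d]$ and $m=\min(s,\lfloor d/12\rfloor)$. Indeed, $m\ge s/24$ and $\ln(d/(4m))\gtrsim\ln(ed/s)$.

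For the upper bounds, add Laplace noise $\zeta_i$ of scale $2/\epsilon$ to each cell. Each query then has variance at most $8s/\epsilon^2$. With $\theta=(2/\epsilon)\ln(d/s)$, the largest query error is at most
$$s\theta+\sum_i(|\zeta_i|-\theta)_+.$$
The sum has mean $2s/\epsilon$ and variance at most $8s/\epsilon^2$. Lemma 1 converts these answers into microdata with the stated error. ∎

Enforcing only the total does not cause this gap. Projecting the Laplace counts onto that linear constraint leaves them unbiased [23], and a set $S$ then has variance $8|S|(1-|S|/d)/\epsilon^2$. Non-negativity multiplies the mean squared error by a factor of order at least $s\ln^2(ed/s)$. At $s=1$, this is the $\log^2d$ factor of [1]. At $s=d$, it is of order $d$. By Theorem 4 and the inequality $\lambda\le\sqrt d\,\gamma$, no workload has a larger price, up to logarithmic factors.

Lemma 6 also bears on redistricting. Suppose that a district may include or omit any of $s\ge12$ border blocks. Take $F$ to be these blocks and $m=\lfloor s/12\rfloor$. The set $S$ is the difference of two admissible districts, so one of them has bias $\Omega(s/\epsilon)$ in absolute value. This district is determined by the data set and the mechanism, before any noise is drawn.

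The second workload concerns synthetic graphs. The cells are the pairs among $N$ vertices, and a query is the total weight crossing a cut.

**Theorem 6.** Let $N\ge6$ and $\delta\le\epsilon/N^2$. For the cut workload,
$$\mathrm{opt}_+=\Theta(N^{3/2}/\epsilon),\qquad\mathrm{opt}_{\rm each}\lesssim N/\epsilon .$$

*Proof.* The upper bounds use Laplace noise on every pair, as in [12]. The error of a cut is a sum of at most $N^2/4$ noise variables, so its standard deviation is $O(N/\epsilon)$. By Bernstein's inequality, it exceeds $C(N\sqrt t+t)/\epsilon$ in absolute value with probability at most $2e^{-t}$. A union bound over the $2^N$ cuts and integration of the tail give simultaneous error $O(N^{3/2}/\epsilon)$. Lemma 1 then bounds $\mathrm{opt}_+$.

For the lower bound, apply Lemma 6 with $F=[d]$ and $m=\lfloor d/12\rfloor$. It gives a data set whose bias $\beta$ satisfies $\|\beta\|_1\gtrsim N^2/\epsilon$. By averaging, some bipartition $(V_1,V_2)$ of the vertices has at least half of $\|\beta\|_1$ on its crossing pairs. For independent random signs $z_j$, Khintchine's inequality and Cauchy–Schwarz give
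$$\mathbb E\sum_{i\in V_1}\Big|\sum_{j\in V_2}\beta_{ij}z_j\Big|\ge\frac{\|\beta\|_1}{2\sqrt{2N}}.$$
Hence $\sum_{i\in V_1,j\in V_2}y_i\beta_{ij}z_j\gtrsim N^{3/2}/\epsilon$ for some sign vectors $y,z$. Splitting this sum according to the signs yields disjoint vertex sets $S_1,S_2$ with $|\beta(S_1,S_2)|\gtrsim N^{3/2}/\epsilon$, where $\beta(S_1,S_2)$ is the total bias on the pairs between them. Finally,
$$2\beta(S_1,S_2)=\beta(S_1,S_1^c)+\beta(S_2,S_2^c)-\beta\big(S_1\cup S_2,(S_1\cup S_2)^c\big),$$
so one of these three cuts has bias $\Omega(N^{3/2}/\epsilon)$ in absolute value. ∎

## 7 Conclusion

This paper determined the statistical price of private microdata for every linear workload, up to factors polylogarithmic in the number of cells. Signed histograms attain the per-query rate $\gamma(W)/\epsilon$. Non-negative histograms are limited to the simultaneous rate $\lambda(W)/\epsilon$, and their bias alone accounts for this limit. For subgroup counts and graph cuts, the paper found the optimal microdata error up to constants and showed that the price is polynomial.

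Three questions remain. The general upper and lower bounds differ by a factor of $O(\log^{9/2}d)$, so they do not resolve logarithmic prices. For data sets with far fewer than $d/\epsilon$ records, Theorem 3 gives a lower bound, but no matching general upper bound is proved here. Finally, the mechanisms are not claimed to be computationally efficient on exponentially large workloads.
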